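# The Critical Bandwidth for Least Squares in Banded Vector Autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A banded vector autoregression is usually fitted by one least squares regression for each component series. We ask how wide the band can be before this fit fails. For a stable Gaussian process of dimension $p$ and length $n$, with known bandwidth parameter $k$, the worst-case error in the spectral norm is shown to be of exact order $\{(k+\log p)/n\}^{1/2}+k^{1+\alpha}/n$. Here $\alpha=\pi^{-1}\arcsin\{(\kappa-1)/(\kappa+1)\}$, and $\kappa$ bounds the condition number of the covariance matrix. When $k$ is of larger order than $n^{1/(1+\alpha)}$, the spectral radius of the fitted matrix can diverge, although the model is correctly specified and every equation is estimated consistently. A blockwise estimator, which adds redundant regressors to each equation, removes this effect and attains the minimax rate.

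## 1 Introduction

Vector autoregressions for large panels need restrictions on their coefficients. When the series are ordered, for example by location, it is natural to let each depend only on its $k$ neighbours on either side. The coefficient matrix is then banded, and its rows can be estimated by separate regressions. Forecasts and impulse responses, however, are computed from powers of the whole fitted matrix. They depend on its error in the spectral norm, and above all on whether the fitted model is stable.

Guo, Wang & Yao (2016) introduced the banded model. For fixed $k$, they proved that row-wise least squares converges at the rate $(\log p/n)^{1/2}$ in the spectral norm. Their Remark 3 extends bandwidth selection to $k$ almost as large as $n/\log\{\max(p,n)\}$, but does not say whether the coefficient estimator still works there. Each equation has at most $2k+1$ regressors, so one might expect it to be consistent whenever $k+\log p=o(n)$.

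In this paper we show that this expectation is wrong, and we find the correct range. The worst-case error contains a term $k^{1+\alpha}/n$, where $\alpha\in(0,1/2)$ is an explicit function of the condition number of the process. This term divides the bandwidths into three regimes:

- up to order $n^{1/(1+2\alpha)}$, the estimator attains the minimax rate;
- between $n^{1/(1+2\alpha)}$ and $n^{1/(1+\alpha)}$, it is consistent and the fitted model is stable, but the rate is not optimal;
- beyond $n^{1/(1+\alpha)}$, there are stable models for which the fitted matrix has an eigenvalue of order $k^{1+\alpha}/n$.

The cause is the small-sample bias of autoregressive estimators, which is of order $k/n$. The set of regressors shifts by one place from each row to the next, and this shifting can amplify the bias by a factor of order $k^{\alpha}$, but not more. We also show that holding the regressors fixed over blocks of rows prevents the amplification.

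Earlier results do not reach this range of $k$. The proof of Guo et al. (2016) passes through the largest entrywise error. It can give no more than $k(\log p/n)^{1/2}$, which requires $k=o(n^{1/2})$. Zheng & Cheng (2021) studied least squares under linear restrictions; their general spectral norm bound involves the total number of free coefficients, here of order $pk$. Wang & Tsay (2023) obtained optimal rates under heavy tails for fixed $k$, and Gao et al. (2019) extended the model to contemporaneous effects. Bias formulas in fixed dimension are due to Tjøstheim & Paulsen (1983) and Pope (1990), among others.

Two related phenomena are known in other problems. Liu & Ren (2020) showed that the banded Cholesky estimator of Bickel & Levina (2008), which also uses shifting regressions, can be suboptimal. Denisov (2018), with an upper bound due to Nazarov, showed that polynomials orthogonal with respect to a weight bounded above and below can grow like a power of the degree. Our main external tool is the tracial joint spectral measure of Heinävaara (2025).

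## 2 Methodology

### 2.1 Vector autoregressions with wide bands

Suppose that we observe $y_0,\ldots,y_n$ from the stationary $p$-dimensional process
$$
y_t=Ay_{t-1}+\varepsilon_t,\qquad a_{ij}=0\quad(|i-j|>k),\tag{1}
$$
where $A=(a_{ij})$. Write $\Sigma=\operatorname{var}(y_t)$ and $\Sigma_\varepsilon=\operatorname{var}(\varepsilon_t)=\Sigma-A\Sigma A^{T}$. The bandwidth parameter $k$ is known, and both $k$ and $p$ may grow with $n$. The positions $(i,j)$ with $|i-j|\le k$ form the band, and a matrix is called banded if it vanishes elsewhere. The window of row $i$ is $W_i=\{1\le j\le p:|i-j|\le k\}$.

### 2.2 Row-wise least squares and its bias

For a $p\times p$ matrix $S$, let $S^{[i]}$ be the inverse of its principal submatrix on $W_i$, padded with zeros to size $p\times p$. Let $e_i$ be the $i$th coordinate vector. When these inverses exist, define $\mathcal R(G,S)$ by
$$
e_i^{T}\mathcal R(G,S)=e_i^{T}GS^{[i]}\qquad(i=1,\ldots,p).
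$$
Equivalently, $\mathcal R(G,S)$ is the unique banded matrix $X$ for which $XS-G$ vanishes on the band. The estimator of Guo et al. (2016) is
$$
\widehat A=\mathcal R(\widehat\Gamma,\widehat\Sigma),\qquad
\widehat\Gamma=\frac1n\sum_{t=1}^n y_ty_{t-1}^{T},\qquad
\widehat\Sigma=\frac1n\sum_{t=1}^n y_{t-1}y_{t-1}^{T}.
$$
The leading part of its bias turns out to be the deterministic matrix
$$
B_n=-\sum_{h=1}^{n-1}\frac{n-h}{n^2}\operatorname{diag}(\tau_{1h},\ldots,\tau_{ph})\,
\mathcal R\{\Sigma_\varepsilon(A^{T})^{h-1},\Sigma\},\qquad
\tau_{ih}=\operatorname{tr}(\Sigma^{[i]}A^h\Sigma).\tag{2}
$$
The traces $\tau_{ih}$ can be of order $k$. The amplification comes from the map $\mathcal R(\cdot,\Sigma)$.

### 2.3 Blockwise least squares

Split $\{1,\ldots,p\}$ into consecutive blocks $I_1,I_2,\ldots$ of length $2k+1$, the last possibly shorter. Let $J_\ell$ be the union of the windows $W_i$ over $i\in I_\ell$. Then $I_\ell\subset J_\ell$ and $|J_\ell|\le4k+1$, and no index belongs to more than two of the sets $J_\ell$.

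We regress every series in $I_\ell$ on the lagged values of all the series in $J_\ell$. This gives the estimator $\widetilde A$ with submatrices
$$
\widetilde A_{I_\ell J_\ell}=\widehat\Gamma_{I_\ell J_\ell}(\widehat\Sigma_{J_\ell J_\ell})^{-1}
$$
and zeros elsewhere. Local blocks have been used for covariance and precision matrices by Cai, Zhang & Zhou (2010), Hu & Negahban (2017) and Liu & Ren (2020).

**Remark 1.** The band of $\widetilde A$ is wider than that of $A$. If a banded estimate is required, $\widetilde A$ can be replaced by a nearest banded matrix in the spectral norm. This is a convex problem, and it at most doubles the error.

## 3 Asymptotic properties

### 3.1 Regularity conditions

We write $\|\cdot\|_q$ for the $\ell_q$ operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\rho(\cdot)$ for the spectral radius. The Euclidean norm of a vector is $|\cdot|$. Fix constants $C_0\ge1$, $\delta\in(0,1)$ and $\kappa>1$.

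*Condition* 1. For all $j\ge0$, $\|A^j\|_2\le C_0\delta^j$.

*Condition* 2. The eigenvalues of $\Sigma$ lie in $[\kappa^{-1/2},\kappa^{1/2}]$.

*Condition* 3. The innovations $\varepsilon_t$ are independent $N(0,\Sigma_\varepsilon)$ vectors, with $\Sigma_\varepsilon$ positive definite.

*Condition* 4. We have $k\ge1$ and $p\ge4k$. As $n\to\infty$, $k(\log n)^2=o(n)$ and $\log p=O(n^{1/2})$.

The estimators do not change when $y_t$ is multiplied by a constant, so Condition 2 only bounds the condition number of $\Sigma$ by $\kappa$. Let $\mathcal M$ be the class of models (1) satisfying Conditions 1–3. All $O_P$ and $o_P$ statements are uniform over $\mathcal M$. The letters $c$ and $C$ denote positive constants depending only on $(C_0,\delta,\kappa)$, unless stated otherwise. Put
$$
\theta=\arcsin\frac{\kappa-1}{\kappa+1},\qquad
\alpha=\frac\theta\pi,\qquad
\eta_n=\Big(\frac{k+\log p}{n}\Big)^{1/2},\qquad
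\Lambda_n=\frac{k^{1+\alpha}}{n}.
$$
Then $2/\cos\theta=\kappa^{1/2}+\kappa^{-1/2}$, and Condition 4 implies that $\eta_n\log n\to0$.

### 3.2 Asymptotic theorems

We first bound the error of the row-wise estimator and identify its bias.

**Theorem 1.** *Under Conditions 1–4, $\|B_n\|_2\le C\Lambda_n$ and*
$$
\|\widehat A-A-B_n\|_2=O_P(\eta_n)+o_P(\Lambda_n).
$$
*Consequently $\|\widehat A-A\|_2=O_P(\eta_n+\Lambda_n)$. If $\Lambda_n\to0$, then $\operatorname{pr}\{\rho(\widehat A)<1\}\to1$.*

Theorem 2 shows that the term $\Lambda_n$ is attained, not only by the error but also by the spectral radius of the fit.

**Theorem 2.** *Let Condition 4 hold. For every $k\ge32$ and $p\ge4k$ there is a model in $\mathcal M$, with bandwidth parameter exactly $k$ and $\|A\|_2\le\delta$, for which the following hold.*

*(i) If $\Lambda_n/\eta_n\to\infty$, then $\operatorname{pr}(\|\widehat A-A\|_2\ge c\Lambda_n)\to1$.*

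*(ii) If $\Lambda_n\to\infty$, then $\operatorname{pr}\{\rho(\widehat A)\ge c\Lambda_n\}\to1$.*

The failure belongs to the estimator, since the estimation problem itself remains easy.

**Theorem 3.** *Let Conditions 1–3 hold, with $k\ge1$, $p\ge4k$ and $\eta_n\to0$. Then $\|\widetilde A-A\|_2=O_P(\eta_n)$ and $\operatorname{pr}\{\rho(\widetilde A)<1\}\to1$. For all large $n$,*
$$
\inf_{\check A}\ \sup_{\mathcal M}\ \operatorname{pr}(\|\check A-A\|_2\ge c\eta_n)\ge1/2,
$$
*where the infimum is over all estimators.*

**Remark 2.** Together, the theorems show that $\eta_n+\Lambda_n$ is the exact worst-case rate of $\widehat A$. Indeed, Theorem 2(i) applies along subsequences on which $\Lambda_n/\eta_n$ diverges, and Theorem 3 along those on which it is bounded. Under Condition 4, therefore, $\widehat A$ is rate optimal if and only if $k=O\{n^{1/(1+2\alpha)}\}$. It is uniformly consistent if and only if $k=o\{n^{1/(1+\alpha)}\}$. Table 1 lists some values.

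*Table 1. Critical bandwidths for row-wise least squares*

| $\kappa$ | $\alpha$ | Limit of rate optimality | Limit of consistency |
|---|---|---|---|
| $3$ | $1/6$ | $n^{3/4}$ | $n^{6/7}$ |
| $3+2\sqrt2$ | $1/4$ | $n^{2/3}$ | $n^{4/5}$ |
| $7+4\sqrt3$ | $1/3$ | $n^{3/5}$ | $n^{3/4}$ |
| $\to\infty$ | $\to1/2$ | $n^{1/2}$ | $n^{2/3}$ |

Guo et al. (2016) suggest searching for the bandwidth up to $n^{1/2}$. This turns out to be the largest power of $n$ at which their estimator is rate optimal for every $\kappa$.

**Remark 3.** The failure cannot be seen in any single equation. Under Conditions 1–4, the largest Euclidean norm of a row of $\widehat A-A$ is $O_P(\eta_n)$; see Section A.1.

**Remark 4.** The results concern Gaussian models of order one, and the lower bound uses correlated innovations. They are asymptotic and worst-case, and the constant in Theorem 2 is small. They do not suggest that explosive fits are common at the small bandwidths used by Guo et al. (2016).

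## 4 A stable model with an explosive fit

We now describe the model in Theorem 2. Let $m=\lfloor k/8\rfloor$. Lemma 5 below provides a $2m\times2m$ covariance matrix $S$ satisfying Condition 2, and $m\times m$ matrices $L$ and $U$ such that
$$
(U,L)S=(L,U),\qquad \rho(LU)\ge cm^{2\alpha}.\tag{3}
$$
Here $L$ is lower triangular with unit diagonal, and $U$ is upper triangular with $0<U_{tt}\le1$.

Define four groups of indices,
$$
\mathcal G_j=\{jk+1,\ldots,jk+m\}\qquad(j=0,1,2,3).
$$
Call their members *main* and all other indices *auxiliary*. Consecutive groups are separated by gaps of $k-m\ge7m$ auxiliary indices. Let $\Sigma$ be the direct sum of $S$ on $\mathcal G_0\cup\mathcal G_2$, of $S$ on $\mathcal G_1\cup\mathcal G_3$, and of the identity on the auxiliary indices.

Let $F$ be the $p\times p$ matrix whose only nonzero entries are
$$
F_{i,i-k}=1,\qquad F_{i,i+k}=U_{tt}\qquad(i=k+t\ \text{or}\ i=2k+t;\ t=1,\ldots,m).
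$$
Put $\beta=\min(\delta/3,\kappa^{-1/2}/6)$. The nonzero entries of $A$ are specified in three steps, with distinct auxiliary indices used throughout.

(a) Set $a_{2k,k}=\beta$.

(b) Choose $2m$ indices $u$ in the middle gap, between $\mathcal G_1$ and $\mathcal G_2$. Set $a_{uu}=\beta$ for half of them and $a_{uu}=-\beta$ for the others.

(c) For each nonzero $F_{ij}$, choose two indices $u,v$ in the gap between the groups containing $i$ and $j$. Set $a_{iu}=\beta F_{ij}$ and $a_{vu}=a_{jv}=\beta$.

No gap needs more than $6m+1$ indices, so these choices are possible. Finally, let the innovations be Gaussian with $\Sigma_\varepsilon=\Sigma-A\Sigma A^{T}$.

Step (a) fixes the bandwidth. Step (b) makes the traces in (2) of order $k$, and step (c) feeds $F$ into the map $\mathcal R(\cdot,\Sigma)$. In this model no main series depends on the past of any main series. The fit nevertheless contains a strong feedback loop between $\mathcal G_1$ and $\mathcal G_2$.

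## Supplementary Material

Sections A.1–A.3 prove Theorems 1–3, and Section A.4 contains the lemmas. Throughout, put
$$
N=\frac1n\sum_{t=1}^n\varepsilon_ty_{t-1}^{T},\qquad D=\widehat\Sigma-\Sigma,\qquad Z=\mathcal R(N,\Sigma),\qquad Q=-\mathcal R(ZD,\Sigma).
$$
Define $|G|_*=\max_\ell\|G_{J_\ell J_\ell}\|_2$, and let $\|G\|_{(q)}$ be the $\ell_q$ norm of the singular values of $G$. Suppose that, for every $\ell$, the rows of $X$ in $I_\ell$ are supported on $J_\ell$. Since each column meets at most two of the sets $J_\ell$,
$$
\|X\|_2\le2^{1/2}\max_\ell\|X_{I_\ell J_\ell}\|_2.\tag{A.1}
$$
This applies to every banded matrix.

### A.1 Proof of Theorem 1

Since $A$ is banded and $\widehat\Gamma=A\widehat\Sigma+N$, we have $\widehat A-A=\mathcal R(N,\widehat\Sigma)$. By Lemma 3, $|N|_*$, $|D|_*$ and $|Z|_*$ are $O_P(\eta_n)$. With probability tending to one, each row of $\widehat A-A$ therefore has norm at most $2\kappa^{1/2}|N|_*$, which proves Remark 3.

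On the band, $Z\widehat\Sigma$ agrees with $N+ZD$. Hence $Z=\mathcal R(N+ZD,\widehat\Sigma)$, and
$$
\widehat A-A=Z-\mathcal R(ZD,\Sigma+D).\tag{A.2}
$$

We first replace the last term by $Q$. Fix $C_1>0$ and work on the event $\max(|D|_*,|Z|_*)\le C_1\eta_n$. As $Z$ is banded,
$$
\|(ZD)_{I_\ell J_\ell}\|_2=\|Z_{I_\ell J_\ell}D_{J_\ell J_\ell}\|_2\le C_1^2\eta_n^2.
$$
For complex $w$, define $\phi(w)=\mathcal R(ZD,\Sigma+wD)$. Let $R_n=(C_1\eta_n\log n)^{-1}$, which tends to infinity. If $|w|\le R_n$, then $|wD|_*\le1/\log n$. Also $k^{C/\log n}\le e^C$ for large $n$. Lemma 2 and (A.1) now show that $\phi$ is holomorphic on this disc and that $\|\phi(w)\|_2\le CC_1^2k^\alpha\eta_n^2$. By the Schwarz lemma,
$$
\|\phi(1)-\phi(0)\|_2\le CC_1^2k^\alpha\eta_n^2/R_n=CC_1^3k^\alpha\eta_n^3\log n.
$$
We have $\phi(0)=-Q$ and $\|Z\|_2=O_P(\eta_n)$. Lemma 4 gives $\|Q-E(Q)\|_2=O_P(\eta_n^2)$. Thus (A.2) yields
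$$
\|\widehat A-A-E(Q)\|_2=O_P(\eta_n)+o_P(k^\alpha\eta_n^2).\tag{A.3}
$$
If $k\ge\log p$, then $k^\alpha\eta_n^2\le2\Lambda_n$. If $k<\log p$, then $k^\alpha\eta_n\le2^{1/2}n^{-1/2}\log p=O(1)$. The right side of (A.3) is therefore $O_P(\eta_n)+o_P(\Lambda_n)$.

Next we compute $E(Q)$. Write $\Omega=\Sigma^{[i]}$, so that row $i$ of $Q$ is $-e_i^{T}N\Omega D\Omega$. Let $h=s-t$. For $h\le0$, $\varepsilon_t$ is independent of $(y_{t-1},y_{s-1})$. For $h\ge1$,
$$
E(\varepsilon_ty_{s-1}^{T})=\Sigma_\varepsilon(A^{T})^{h-1},\qquad E(y_{s-1}y_{t-1}^{T})=A^h\Sigma.
$$
The formula for Gaussian fourth moments gives
$$
E(N\Omega D)=\sum_{h=1}^{n-1}\frac{n-h}{n^2}\,\Sigma_\varepsilon(A^{T})^{h-1}\{\tau_{ih}I+\Omega\Sigma(A^{T})^h\}.
$$
The first term in braces contributes $B_n$ to $E(Q)$. The second contributes a banded matrix whose rows have norm at most $C/n$. By (A.1), that matrix has spectral norm at most $Ck^{1/2}/n=O(\eta_n)$. This proves the expansion.

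As $\Sigma^{[i]}$ has rank at most $2k+1$, we have $|\tau_{ih}|\le Ck\delta^h$. Also $\|\Sigma_\varepsilon\|_2\le\kappa^{1/2}$. Applying Lemma 2 and (A.1) to each term of (2) gives $\|B_n\|_2\le C\Lambda_n$.

Finally, fix $j$ with $C_0\delta^j<1/2$. If $\|\widehat A-A\|_2=o_P(1)$, then $\|\widehat A^j\|_2<1$ with probability tending to one, and so $\rho(\widehat A)<1$. ∎

### A.2 Proof of Theorem 2

Consider the model in Section 4. The indices $u,v$ in step (c) lie between $i$ and $j$, and $|i-j|=k$. So $A$ is banded, and step (a) makes its bandwidth parameter exactly $k$.

Each row of $A$ has at most three nonzero entries and each column at most two. Hence $\|A\|_1$, $\|A\|_\infty$ and $\|A\|_2$ are at most $3\beta\le\min(\delta,1/2)$. Moreover $\|A\Sigma A^{T}\|_2\le\kappa^{-1/2}/4$, so $\Sigma_\varepsilon$ is positive definite. The model thus belongs to $\mathcal M$ and has stationary covariance $\Sigma$.

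The main columns of $A$ vanish, and so $A\Sigma=A$ and $\Sigma_\varepsilon=\Sigma-AA^{T}$. Each $\Sigma^{[i]}$ is block diagonal with respect to the main and auxiliary indices, and equals the identity on the auxiliary part of $W_i$. Therefore $\tau_{ih}$ is the sum of $(A^h)_{uu}$ over auxiliary $u\in W_i$.

Only the indices chosen in step (b) contribute to this sum. The middle gap is contained in $W_i$ for $i\in\mathcal G_1\cup\mathcal G_2$, and is disjoint from $W_i$ for $i\in\mathcal G_0\cup\mathcal G_3$. Thus
$$
\tau_{ih}=m\{\beta^h+(-\beta)^h\}\quad(i\in\mathcal G_1\cup\mathcal G_2),\qquad
\tau_{ih}=0\quad(i\in\mathcal G_0\cup\mathcal G_3).\tag{A.4}
$$

Let $G_h=\Sigma_\varepsilon(A^{T})^{h-1}$. Write $B_n=K+K'$, where $K$ keeps the main columns and $K'$ the auxiliary columns.

Consider $K'$ first. The auxiliary columns of $G_h$ are those of $(I-AA^{T})(A^{T})^{h-1}$, whose $\ell_1$ and $\ell_\infty$ norms are at most $2(3\beta)^{h-1}$. On these columns, $\mathcal R(\cdot,\Sigma)$ only deletes the entries outside the band, which preserves both bounds. Since $\|X\|_2^2\le\|X\|_1\|X\|_\infty$ for any $X$, we obtain $\|K'\|_2\le Ck/n$.

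The nonzero eigenvalues of $K$ are those of its principal submatrix on the main indices. By (A.4), only even $h$ contribute to this submatrix. For $h\ge2$ we have $G_h=(A^{T})^{h-1}-A(A^h)^{T}$, so for main $i$ and $j$,
$$
(G_h)_{ij}=-\sum_ua_{iu}(A^h)_{ju}=
\begin{cases}-\beta^3F_{ij},&h=2,\\0,&h\ge3.\end{cases}
$$
On the main indices, $K$ therefore equals $2\beta^5m(n-2)n^{-2}\,\mathcal R(F,\Sigma)$.

To compute $\mathcal R(F,\Sigma)$, take $i=jk+t$ with $j=1$ or $2$. Let $x$ be the row vector that equals row $t$ of $U$ on $\mathcal G_{j-1}$, row $t$ of $L$ on $\mathcal G_{j+1}$, and zero elsewhere. By triangularity, $x$ is supported on $W_i$. By (3), $x\Sigma$ equals row $t$ of $L$ on $\mathcal G_{j-1}$, row $t$ of $U$ on $\mathcal G_{j+1}$, and zero elsewhere. Its only nonzero entries in $W_i$ are $1$ at $i-k$ and $U_{tt}$ at $i+k$. Hence $x$ is row $i$ of $\mathcal R(F,\Sigma)$, and on the main indices
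$$
\mathcal R(F,\Sigma)=\begin{pmatrix}0&0&0&0\\U&0&L&0\\0&U&0&L\\0&0&0&0\end{pmatrix}.
$$
This matrix has spectral radius $\rho(LU)^{1/2}\ge cm^\alpha$. Consequently
$$
\|B_n\|_2\ge\|K\|_2\ge\rho(K)\ge c\Lambda_n,
$$
and part (i) follows from Theorem 1.

For part (ii), the nonzero rows of $K$ have index at most $5k$, so they meet at most three blocks $I_\ell$. The last assertion of Lemma 2, applied to each term of (2), gives $\|K/\Lambda_n\|_{(2/\alpha)}\le C$. If $\Lambda_n\to\infty$, Theorem 1 gives
$$
\|\widehat A-K\|_2\le\|A\|_2+\|K'\|_2+\|\widehat A-A-B_n\|_2=o_P(\Lambda_n).
$$
By Lemma 6, $\rho(\widehat A)/\Lambda_n=\rho(K)/\Lambda_n+o_P(1)$. This proves (ii). ∎

### A.3 Proof of Theorem 3

The rows of $A$ in $I_\ell$ are supported on $J_\ell$, so
$$
(\widetilde A-A)_{I_\ell J_\ell}=N_{I_\ell J_\ell}(\widehat\Sigma_{J_\ell J_\ell})^{-1}.
$$
Lemma 3 and (A.1) give $\|\widetilde A-A\|_2=O_P(\eta_n)$. Stability follows as in Section A.1.

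For the lower bound, a maximal $1/2$-separated subset of the unit sphere in $\mathbb R^{k+1}$ has at least $2^k$ points. Indeed, the balls of radius $1/2$ around these points cover the sphere, and each covers at most a fraction $2^{-k}$ of its area. For each $i$, place such a set on $k+1$ coordinates in $W_i$. For each of its members $v$, consider the model
$$
A=\gamma e_iv^{T},\qquad\Sigma=I,\qquad\Sigma_\varepsilon=I-\gamma^2e_ie_i^{T},
$$
where $\gamma^2=\log(2^kp)/(6n)$.

For large $n$ we obtain at least $2^kp$ models in $\mathcal M$, whose coefficient matrices are $\gamma/2$-separated in the spectral norm. The Kullback–Leibler divergence of each from standard Gaussian white noise is $-(n/2)\log(1-\gamma^2)\le n\gamma^2$. As $2^kp\ge8$, Fano's inequality shows that every estimator has, in one of these models, an error of at least $\gamma/4$ with probability at least
$$
1-\frac{n\gamma^2+\log2}{\log(2^kp)}\ge\frac12 .
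$$
Since $\gamma\ge c\eta_n$, the proof is complete. ∎

### A.4 Six technical lemmas and their proofs

We use the following result of Heinävaara (2025, Theorem 1.4 of the arXiv version). For Hermitian matrices $H$ and $K$, there is a positive measure $\mu$ on $\mathbb C\setminus\{0\}$ such that, for all real $x,y$,
$$
\operatorname{tr}\bar f(xH+yK)=\int f(x\operatorname{Re}z+y\operatorname{Im}z)\,d\mu(z),\qquad
\bar f(u)=\int_0^1f(ut)\frac{1-t}{t}\,dt.\tag{A.5}
$$
This holds for every measurable $f$ with $f(0)=0$ for which $f(t)/t$ is locally integrable. For $f(u)=|u|^s$ with $s>0$, we have $\bar f=f/\{s(s+1)\}$.

Lemma 1 is a matrix version of the classical integrability theorem for analytic functions with values in a sector. It is in the spirit of Matsaev's theorem on Volterra operators (Gohberg & Krein, 1970).

**Lemma 1.** *Let $0<\vartheta_0\le\vartheta\le\vartheta_1<\pi/2$ and $r=\pi/(2\vartheta)$. Let $T$ be a nilpotent complex $m\times m$ matrix. Suppose that for every unit row vector $u$ we can write*
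$$
uTu^*=w+\zeta,\qquad\operatorname{Re}w\ge|w|\cos\vartheta,\qquad|\zeta|\le|w|^{1/2}.
$$
*Then there are constants $b\ge1/\cos\vartheta_1$ and $C$, depending only on $\vartheta_0$ and $\vartheta_1$, such that $H=bI+(T+T^*)/2$ is positive definite and $\operatorname{tr}(H^{2r})\le Cm^2$.*

*Proof.* Choose $b\ge\max(4,1/\cos\vartheta_1)$ so large that $\vartheta_1+3b^{-1/2}<\pi/2$ and $3rb^{-1/2}\le\vartheta/4$ for all $\vartheta\in[\vartheta_0,\vartheta_1]$. Write $T+bI=H+iK$ with $K$ Hermitian.

A point of the numerical range of $T+bI$ has the form $z=w'+\zeta$ with $w'=b+w$. Here $|\arg w'|\le\vartheta$ and $|w'|\ge\max(b,|w|)$, so $|\zeta|\le|w'|^{1/2}\le|w'|/2$. It follows that $0<|z|\le2|w'|$ and
$$
|\arg z|\le\vartheta+2|w'|^{-1/2}\le\vartheta+3\{\max(b,|z|)\}^{-1/2}.\tag{A.6}
$$
In particular, $H$ is positive definite.

Let $\mathcal K$ be the convex hull of zero and this numerical range. The numerical range is convex, so each nonzero point of $\mathcal K$ is $tz$ for some such $z$ and some $0<t\le1$. Thus the outer inequality in (A.6) holds on $\mathcal K\setminus\{0\}$.

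The measure $\mu$ in (A.5) is supported on $\mathcal K$. To see this, suppose that $x\operatorname{Re}z+y\operatorname{Im}z\le a$ on $\mathcal K$, with $a>0$. Then the eigenvalues of $xH+yK$ are at most $a$. Taking $f$ to be the indicator of $(a,\infty)$ shows that the complementary half-plane has measure zero.

Let $\lambda=\|H\|_2$. On $\mathcal K$ we have $|z|\le C\operatorname{Re}z\le C\lambda$. For $s>0$ and small real $y$, (A.5) gives
$$
\operatorname{tr}\{(H+yK)^s\}=s(s+1)\int(\operatorname{Re}z+y\operatorname{Im}z)^s\,d\mu(z).\tag{A.7}
$$
Taking $y=0$ shows that $|z|^s$ is integrable. For complex $y$ with $|\operatorname{Re}y|$ small, the eigenvalues of $H+yK$ and the numbers $\operatorname{Re}z+y\operatorname{Im}z$ lie in the open right half-plane. With principal powers, both sides of (A.7) are holomorphic in this strip. We may therefore put $y=i$. As $T$ is nilpotent, we obtain
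$$
\int z^s\,d\mu(z)=\frac{mb^s}{s(s+1)}\qquad(s>0).\tag{A.8}
$$

By (A.6), on $\mathcal K\setminus\{0\}$,
$$
r|\arg z|\le\pi/2+3r|z|^{-1/2},\qquad(r-1/2)|\arg z|\le\pi/2-\vartheta/4.
$$
Hence $\operatorname{Re}(z^r)\ge-3r|z|^{r-1/2}\ge-C\operatorname{Re}(z^{r-1/2})$, and so
$$
|\operatorname{Re}(z^r)|\le\operatorname{Re}(z^r)+2C\operatorname{Re}(z^{r-1/2}).
$$
Now (A.8) gives $\int|\operatorname{Re}(z^r)|\,d\mu\le Cm$.

Finally, use the identity $|z|^{2r}=2\{\operatorname{Re}(z^r)\}^2-\operatorname{Re}(z^{2r})$. The last term has a positive integral by (A.8). Together with (A.7) at $y=0$, this yields
$$
\lambda^{2r}\le\operatorname{tr}(H^{2r})\le C\int|z|^{2r}d\mu\le C\int\{\operatorname{Re}(z^r)\}^2d\mu\le C\lambda^rm.
$$
Thus $\lambda^r\le Cm$, and $\operatorname{tr}(H^{2r})\le Cm^2$. ∎

**Lemma 2.** *Let $\Sigma$ satisfy Condition 2. There are constants $c$ and $C$ such that the following holds for all complex matrices $G$ and $\Delta$ with $|\Delta|_*\le c$. The matrix $X=\mathcal R(G,\Sigma+\Delta)$ exists, and for every $\ell$,*
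$$
\|X_{I_\ell J_\ell}\|_2\le Ck^{\alpha+C|\Delta|_*}\|G_{I_\ell J_\ell}\|_2.
$$
*If $\Delta=0$, then also $\|X_{I_\ell J_\ell}\|_{(2/\alpha)}\le Ck^\alpha\|G_{I_\ell J_\ell}\|_2$.*

*Proof.* Put $m=2k+1$ and $d=|\Delta|_*$. Restrict $X$ and $G$ to $I_\ell\times J_\ell$, and restrict $\Sigma$ and $\Delta$ to $J_\ell\times J_\ell$. Pad $\Sigma$ with identity blocks and the other matrices with zeros. We may then assume that the rows are $t=1,\ldots,m$, the columns are $1,\ldots,2m$, and the window of row $t$ is $\{t+1,\ldots,t+m\}$. Let $S=\Sigma+\Delta$.

Condition 2 gives $I+\Sigma^2\le(2/\cos\theta)\Sigma$. This implies Kantorovich's inequality $x\Sigma x^*\ge|x||x\Sigma|\cos\theta$ for row vectors $x$. For $d\le\kappa^{-1/2}/2$ we deduce that
$$
\operatorname{Re}(xSx^*)\ge\tfrac12\kappa^{-1/2}|x|^2,\qquad
\operatorname{Re}(xSx^*)\ge(\cos\theta-4\kappa^{1/2}d)|x||xS|.\tag{A.9}
$$
The first inequality shows that $X$ exists. For $d\le c$, the factor in the second equals $\cos\vartheta$, where $\theta\le\vartheta\le\theta+Cd$ and $\vartheta$ is bounded away from $\pi/2$. By linearity we may suppose that $\|G\|_2^2=\kappa^{-1/2}/2$.

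Put $R=XS-G$, and split $X=(X_1,X_2)$ and $R=(R_1,R_2)$ into square blocks. The matrix $X$ is supported on the windows and $R$ vanishes on them. Hence $X_1$ and $R_2$ are strictly upper triangular, while $X_2$ and $R_1$ are lower triangular. It follows that
$$
T=X_1R_1^*+R_2X_2^*
$$
is strictly upper triangular, and so nilpotent. This exchange of the two halves is a principal pivot transform (Tsatsomeros, 2000).

For a unit row vector $u$, write $x=uX$, $v=xS$ and $g=uG$, each split into two halves. Then $uTu^*=w+\zeta$, where
$$
w=x_1v_1^*+v_2x_2^*,\qquad\zeta=-x_1g_1^*-g_2x_2^*.
$$
We have $\operatorname{Re}w=\operatorname{Re}(xSx^*)$, $|w|\le|x||v|$ and $|\zeta|\le|x|\|G\|_2$. By (A.9),
$$
\operatorname{Re}w\ge|w|\cos\vartheta,\qquad|w|\ge\tfrac12\kappa^{-1/2}|x|^2\ge|\zeta|^2.
$$
Thus Lemma 1 applies. Its matrix $H$ satisfies
$$
uHu^*\ge b+|w|\cos\vartheta-|w|^{1/2}\ge\tfrac12|w|\cos\vartheta\ge c|uX|^2.
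$$
Hence $XX^*\le CH$, and monotonicity of eigenvalues gives $\operatorname{tr}\{(XX^*)^{2r}\}\le Cm^2$. That is, $\|X\|_{(2\pi/\vartheta)}\le Cm^{\vartheta/\pi}$, which implies both assertions. ∎

In Lemmas 3 and 4, put $q=k+\log p$. We assume Conditions 1–3, $k\ge1$, $p\ge4$ and $\eta_n\le1$. Let $D_\varepsilon=n^{-1}\sum_t\varepsilon_t\varepsilon_t^{T}-\Sigma_\varepsilon$. The use of Gaussian quadratic forms follows Basu & Michailidis (2015).

**Lemma 3.** *Each of $|N|_*$, $|D|_*$, $|D_\varepsilon|_*$ and $|Z|_*$ has $L^{2q}$ norm at most $C\eta_n$.*

*Proof.* The covariance matrix of the stacked observations has norm at most $2\sum_{h\ge0}\|A^h\Sigma\|_2\le C$. The stacked vectors $(y_0,\ldots,y_{n-1})$ and $(\varepsilon_1,\ldots,\varepsilon_n)$ can therefore be written as $\Psi_1\xi$ and $\Psi_2\xi$. Here $\xi$ is a standard Gaussian vector and $\|\Psi_j\|_2\le C$.

Write $\langle V,G\rangle=\operatorname{tr}(V^{T}G)$. If $\|V\|_F\le\kappa^{1/2}$, then each of $\langle V,N\rangle$, $\langle V,D\rangle$ and $\langle V,D_\varepsilon\rangle$ is a centred quadratic form in $\xi$. Its matrix has the form $n^{-1}\Psi_i^{T}(I_n\otimes V)\Psi_j$, with Frobenius norm at most $Cn^{-1/2}$ and spectral norm at most $C/n$. By the Hanson–Wright inequality (Rudelson & Vershynin, 2013), its $L^{2q}$ norm is at most $C\{(q/n)^{1/2}+q/n\}\le C\eta_n$.

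For unit vectors $u$ and $v$, the choice $V=uv^{T}$ bounds $u^{T}Nv$, $u^{T}Dv$ and $u^{T}D_\varepsilon v$. To treat $Z$, note that for any $G$,
$$
u^{T}\mathcal R(G,\Sigma)v=\langle V,G\rangle,\quad\text{where}\quad e_i^{T}V=u_i(\Sigma^{[i]}v)^{T},\quad\|V\|_F\le\kappa^{1/2}.\tag{A.10}
$$

The spectral norm on $J_\ell\times J_\ell$ is at most twice the maximum over $u,v$ in a $1/4$-net of the sphere. There are at most $9^{8k+2}p\le e^{Cq}$ triples $(\ell,u,v)$. Taking a maximum over this many variables increases an $L^{2q}$ bound only by a constant factor. ∎

**Lemma 4.** *We have $\|Q-E(Q)\|_2=O_P(\eta_n^2)$.*

*Proof.* Fix $\ell$, and write $I=I_\ell$ and $J=J_\ell$. Let $u$ and $v$ be unit vectors supported on $I$ and $J$, respectively. By (A.10),
$$
f(\xi)=u^{T}Qv=-\langle V_{IJ},Z_{IJ}D_{JJ}\rangle,\qquad\|V\|_F\le\kappa^{1/2}.
$$
Let $\mathsf Y$ and $\mathsf E$ be the $|J|\times n$ matrices with columns $(y_{t-1})_J$ and $(\varepsilon_t)_J$. Then $N_{JJ}=\mathsf E\mathsf Y^{T}/n$ and $\widehat\Sigma_{JJ}=\mathsf Y\mathsf Y^{T}/n$.

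Let a dot denote differentiation with respect to $\xi$ in a unit direction. We have $\|\dot{\mathsf Y}\|_F+\|\dot{\mathsf E}\|_F\le C$ and $\|\dot Z_{IJ}\|_F\le\kappa^{1/2}\|\dot N_{JJ}\|_F$. Therefore
$$
\|\dot Z_{IJ}\|_F+\|\dot D_{JJ}\|_F\le\frac Cn(\|\mathsf Y\|_2+\|\mathsf E\|_2)\le Cn^{-1/2}(1+|D|_*+|D_\varepsilon|_*)^{1/2}.
$$
The product rule gives
$$
|\nabla f|\le Cn^{-1/2}(|D|_*+|Z|_*)(1+|D|_*+|D_\varepsilon|_*)^{1/2}.
$$
By Lemma 3 and the Cauchy–Schwarz inequality, the $L^q$ norm of $|\nabla f|$ is at most $Cn^{-1/2}\eta_n$.

The Maurey–Pisier inequality (Pisier, 1986) states that $\|f-E(f)\|_{L^q}\le Cq^{1/2}\|\,|\nabla f|\,\|_{L^q}$ for a smooth function of a standard Gaussian vector. Hence $\|f-E(f)\|_{L^q}\le C\eta_n^2$. The net argument of Lemma 3 and (A.1) complete the proof. ∎

The next construction starts from a pure Fisher–Hartwig Toeplitz matrix, whose triangular factorization is classical (Böttcher & Silbermann, 1999). It is made symmetric by doubling, as in Cherkaev & Gibiansky (1994).

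**Lemma 5.** *For every $m\ge4$ there are matrices $S$, $L$ and $U$ with the properties stated in Section 4.*

*Proof.* Let $M$ be the $m\times m$ matrix with entries
$$
M_{jl}=\frac{\sin\theta}{\pi(l-j+\alpha)}=\frac1{2\pi}\int_0^{2\pi}e^{i\alpha(\omega-\pi)}e^{i(l-j)\omega}\,d\omega.
$$
The symbol $e^{i\alpha(\omega-\pi)}$ has modulus one and real part at least $\cos\theta$. Hence $\|M\|_2\le1$, and $uMu^{T}\ge|u|^2\cos\theta$ for real row vectors $u$. Put
$$
P_1=\begin{pmatrix}M&I\\M^{T}&-I\end{pmatrix},\qquad
P_2=\begin{pmatrix}I&M\\I&-M^{T}\end{pmatrix}.
$$
Then $P_2P_1^{T}=\operatorname{diag}(M+M^{T},M+M^{T})$ is symmetric and positive definite. So $P_1$ is invertible, and $S=P_1^{-1}P_2$ is symmetric and positive definite.

For $x=(u,v)P_1$ we have $xS=(u,v)P_2$. The parallelogram law gives
$$
|x|^2+|xS|^2\le4(|u|^2+|v|^2)\le\frac{2}{\cos\theta}\,xSx^{T}.
$$
Each eigenvalue $\lambda$ of $S$ thus satisfies $\lambda+\lambda^{-1}\le\kappa^{1/2}+\kappa^{-1/2}$, which is Condition 2. The first block row of $P_1S=P_2$ reads $(M,I)S=(I,M)$. Hence $(U,L)S=(L,U)$ whenever $U=LM$.

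It remains to choose $L$. For $j\ge0$, define
$$
g_j=\prod_{s=1}^j\frac{s-\alpha}{s}\asymp(j+1)^{-\alpha},\qquad
h_j=\prod_{s=1}^j\frac{s-1+\alpha}{s}\asymp(j+1)^{\alpha-1}.
$$
Let $L_{tj}=g_{j-1}h_{t-j}/g_{t-1}$ for $j\le t$, and $L_{tj}=0$ otherwise. Comparing residues gives
$$
\sum_{j=1}^t\frac{g_{j-1}h_{t-j}}{w-j}=\frac{\prod_{s=1}^{t-1}(w-s-\alpha)}{\prod_{j=1}^t(w-j)}.
$$
Putting $w=l+\alpha$ shows that $U=LM$ is upper triangular, with
$$
U_{tl}=\frac{\sin\theta}{\pi}\,\frac{h_{l-t}}{g_{t-1}\,l\,h_l}\qquad(l\ge t).
$$
By Euler's product for the sine,
$$
g_{t-1}\,t\,h_t=\alpha\prod_{s=1}^{t-1}(1-\alpha^2/s^2)\ge\pi^{-1}\sin\theta,
$$
so $0<U_{tt}\le1$.

Both $L$ and $U$ have nonnegative entries. If $m/4\le j\le m/2\le t,l\le m$, then $L_{tj}$ and $U_{jl}$ are at least $cm^{\alpha-1}$. Hence $(LU)_{tl}\ge cm^{2\alpha-1}$ for $m/2\le t,l\le m$. The spectral radius of a nonnegative matrix is at least the smallest row sum of any principal submatrix. Therefore $\rho(LU)\ge cm^{2\alpha}$. ∎

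**Lemma 6.** *For any $1\le s<\infty$ and $C,\epsilon>0$, there is $\gamma>0$ such that $|\rho(K+E)-\rho(K)|\le\epsilon$ for all square matrices, of any size, with $\|K\|_{(s)}\le C$ and $\|E\|_2\le\gamma$.*

*Proof.* Otherwise there are matrices $K_\nu$ and $E_\nu$ violating the conclusion, with $\|K_\nu\|_{(s)}\le C$ and $\|E_\nu\|_2\to0$. Pad them with zeros to obtain operators on $\ell_2$. For each $\nu$, change the orthonormal basis so that, for every $j$, the span of the first $2j$ basis vectors contains the first $j$ left and right singular vectors of $K_\nu$.

Let $\Pi_j$ be the projection on the first $2j$ coordinates. Then $\|K_\nu-\Pi_jK_\nu\Pi_j\|_2\le2Cj^{-1/s}$ for all $\nu$ and $j$. The sequence $K_\nu$ is thus totally bounded. Along a subsequence, both $K_\nu$ and $K_\nu+E_\nu$ converge in norm to the same compact operator.

The spectrum is continuous at any operator whose spectrum is totally disconnected (Newburgh, 1951), and hence at every compact operator. The two spectral radii therefore have the same limit, which is a contradiction. ∎
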